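# WalkSAT Needs Exponential Time on All Connected XOR-SAT Instances of Large Girth with Bounded Degrees at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pure random walk version of WalkSAT on individual instances of $k$-XOR-SAT. Fix $\Delta\ge k\ge 3$. Consider any connected satisfiable instance with $n$ variables, each occurring between $3$ and $\Delta$ times, whose girth exceeds a constant depending on $\Delta$. We prove that the expected running time from every non-solution is $e^{\Theta(n)}$. No expansion is assumed, and the number three cannot be lowered to two. We also obtain an exponential lower bound for satisfiable random $d$-regular $k$-XOR-SAT, for all fixed $k,d\ge3$. The proof embeds a saturating branching process in the annihilating random walk on the dual hypergraph, and shows by a contour argument that this process survives.

## 1 Introduction

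On a system of parity constraints, WalkSAT is an interacting particle system. The particles are the violated equations, and they branch and annihilate along the hyperedges of the dual hypergraph. The algorithm stops when they die out. Istrate, Bonchiş and Marin [10] developed this view in order to bound the running time on *individual* instances. Their lower bound assumes an unfavorable drift on every set of variables in a range of linear sizes. They ask for lower bounds in terms of the structure of the dual.

Earlier lower bounds concern random or specially constructed formulas [2, 6, 7]. In particular, Gao, He and Jiang [7] show that WalkSAT is fast on 3-CNF formulas with two occurrences per variable, and construct a slow family with three. The result closest to ours is due to Kaski [11]. Using boundary expansion, he proves an exponential bound for random linear systems with $k$ ones in every row and column, when $k\ge6$. For the benchmark case $k=3$, Guidetti and Young [9] report exponential running times in experiments with WalkSAT. Predictions from statistical physics for random XOR-SAT are given in [16].

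We show that neither randomness nor expansion is needed. **For $k\ge 3$, WalkSAT takes exponential time whenever the dual hypergraph is connected, has hyperedges of bounded size at least three, and has no short cycles.** When all hyperedges have size two, the time is polynomial.

For the contact process, exponential survival is known on all connected graphs of bounded degree when the infection rate exceeds the critical rate of $\mathbb Z$ [13]. On random regular graphs it is known down to the critical rate of the tree [12, 14]. These proofs use monotonicity, which our process lacks. Non-monotone systems on lattices are usually treated by showing that an active block stays active and activates its neighbors [3, 4]. Here we can only show that activity multiplies while it moves away. We therefore prove a survival theorem (Theorem 5) that requires no self-sustaining blocks.

The paper is organized as follows. Section 2 states the results and Section 3 sets up the dynamics. Section 4 treats a single error on a tree, and Section 5 transfers the estimate to arbitrary assignments. Section 6 proves the survival theorem, and Section 7 completes the proof.

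## 2 Problem Statement

An instance $\Phi$ of *$k$-XOR-SAT* is a system of linear equations over $\mathbb F_2$, each with exactly $k$ variables. Its *incidence graph* $G$ joins each equation to its variables. Connectivity and girth of $\Phi$ refer to $G$.

While some equation is violated, *WalkSAT* [15] chooses a violated equation uniformly at random and flips a uniformly random variable in it. There are no restarts or greedy moves. Let $T(\Phi,X)$ be the number of flips made from the initial assignment $X$.

**Theorem 1.** *For all $\Delta\ge k\ge3$ there are $g,n_0$ and $c>0$ with the following property. Let $\Phi$ be a connected satisfiable instance of $k$-XOR-SAT with $n\ge n_0$ variables and girth at least $g$. Suppose that every variable occurs in at least $3$ and at most $\Delta$ equations.*

*(i) If $X$ violates $v$ equations, then $\Pr[T(\Phi,X)\le e^{cn}]\le 3e^{-cv}$.*

*(ii) If $X$ is uniformly random, then $\Pr[T(\Phi,X)\le e^{cn}]\le e^{-cn}$.*

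*(iii) If $X$ is not a solution, then $\Pr[T(\Phi,X)>e^{cn}]\ge c$, and*
$$c\,e^{cn}\le E[T(\Phi,X)]\le nk^n .$$

**Example.** Fix one instance satisfying the hypotheses, and an edge $(C,x)$ lying on a cycle of $G$. Arrange many copies of the instance in a ring, and let each copy of $C$ use the next copy of $x$ in place of its own. Set all right-hand sides to zero. The theorem applies to these instances, although deleting two edges cuts them into nearly equal halves.

### 2.1 Consequences

Call $\Phi$ *$d$-regular* if every variable occurs exactly $d$ times.

**Corollary 2.** *Fix $k,d\ge2$. On connected satisfiable $d$-regular instances of $k$-XOR-SAT of sufficiently large constant girth, the expected running time from any non-solution is polynomially bounded if $\min(k,d)=2$, and is $e^{\Theta(n)}$ otherwise.*

The polynomial half is classical. For $k=2$ it follows from the argument of [15]. For $d=2$ the violated equations form an even number of annihilating random walks on a connected graph. These die out no later than the corresponding coalescing walks merge [1, Chapter 14].

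**Corollary 3.** *Fix $k,d\ge3$ and let $G$ be a uniformly random bipartite graph with $n$ variables of degree $d$ and $dn/k$ equations of degree $k$. There is $c>0$ such that, with probability $1-o(1)$, every satisfiable instance with incidence graph $G$ satisfies conclusion (ii) of Theorem 1.*

## 3 Preliminaries

We assume from now on that $\Phi$ is satisfiable, that $3\le k\le\Delta$, and that all variable degrees lie in $[3,\Delta]$. Unless stated otherwise, $c>0$ and the constants in $O(\cdot)$ depend only on $\Delta$, and $c$ may change from line to line.

By adding a fixed solution to all assignments, we may assume that all right-hand sides are zero. Attach a Poisson clock of rate one to every edge $(C,x)$ of $G$. When it rings, flip $x$ if $C$ is violated. The sequence of flips is a run of WalkSAT. Each ring acts as a linear map on $\mathbb F_2^n$, so the system is cancellative in the sense of Griffeath [8].

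A *chain* is a sequence of rings $(C_1,x_1),\dots,(C_\ell,x_\ell)$ at increasing times with $x_i\in C_{i+1}$. Information travels only along chains. The expected number of chains of length $\ell$ in $[0,t]$ with a given last variable, or with a given variable in $C_1$, is at most
$$(\Delta^2t)^\ell/\ell!. \tag{1}$$

Let $1_x$ be the assignment that equals $1$ only at $x$. The next lemma is our substitute for monotonicity. Randomizing a parity by a single ring is a standard device for cancellative systems; compare [4].

**Lemma 1.** *If $X$ violates $C$ and $x\in C$, then for every equation $C'$ and $t\ge0$,*
$$\Pr_X[C'\text{ is violated at time }t+1]\ge e^{-2\Delta^2}\Pr_{1_x}[C'\text{ is violated at time }t].$$

*Proof.* Consider the edges incident with a variable of $C$ or with an equation containing $x$. There are at most $2\Delta^2$ of them. Let $I_0$ be the event that none of them rings during $[0,1]$. Let $I_1$ be the event that $(C,x)$ rings once and the others do not ring. These events have the same probability, which is at least $e^{-2\Delta^2}$.

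Fix all other rings. The assignments at time $1$ on $I_0$ and on $I_1$ differ by exactly $1_x$. By linearity, the assignments at time $t+1$ differ by the evolution of $1_x$ during $[1,t+1]$. If this difference violates $C'$, then so does one of the two assignments. ∎

## 4 A Special Case: One Error on a Tree

In this section $G$ is an infinite tree with the same degree constraints. Fix a path $x_0,C_1,x_1,\dots,x_{r-1},C_r$ with $r\ge2$. Put
$$a_j=\deg(x_j)-1,\qquad b=k-1,\qquad W_0=1,\qquad W_{j+1}=a_jb\,W_j .$$
Up to a constant factor, a non-backtracking random walk follows this path with probability $1/W_r$. We show that WalkSAT does exponentially better, along every path.

**Lemma 2.** *There is $z\in(0,1)$, depending only on $\Delta$, such that for some integer $t=O(r)$,*
$$\Pr_{1_{x_0}}[C_r\text{ is violated at time }t]\ge \frac{c\,z^{-r}}{rW_r}.$$

*Proof.* A *side variable* of $C_j$ is one that is not on the path. We track an interval $[l,i]$, initially $[0,0]$, with three properties:

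- $x_l,\dots,x_i$ equal $1$;
- $x_{i+1},\dots,x_{r-1}$ equal $0$;
- no side variable of $C_{l+1},\dots,C_r$ has ever been flipped.

Among $C_{l+1},\dots,C_r$, only $C_{i+1}$ is then violated. Since $G$ is a tree, the first flip of a side variable of $C_j$ must be caused by $C_j$. So the following rules maintain the three properties. We apply them until the interval dies or $i=r-1$.

| Flipped variable | Rate | New interval |
|---|---|---|
| $x_{i+1}$ | at least $1$ | $[l,i+1]$ |
| $x_j$, $j>i+1$ | at least $0$ | $[j,j]$ |
| a side variable of $C_{i+1}$ | $b-1$ in total | dead |
| $x_i$ | at most $a_i+\mathbf 1_{l=i}$ | $[l,i-1]$, dead if $l=i$ |
| $x_j$, $l\le j<i$ | at most $a_j-1+\mathbf 1_{j=l}$ | $[j+1,i]$ |

Write $S_j=W_l+\dots+W_j$, so that $S_{l-1}=0$ and $S_j\le2W_j$. First give $[l,i]$ the potential $S_i$, and give the dead interval potential $0$. The first two transitions increase the potential and the others decrease it. Put $R_i=W_l+\sum_{j=l}^{i-1}(a_j-1)S_j$. The drift is at least
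$$W_{i+1}-(b-1)S_i-a_iW_i-R_i=(a_i-1)(b-1)W_i-(b-1)S_{i-1}-R_i .$$
Since $a_i,b\ge2$, this is at least $(b-1)(W_i-\Theta_i)$, where $\Theta_i=S_{i-1}+R_i$.

We have $\Theta_l=W_l$. If $\Theta_i\le W_i$, then
$$\Theta_{i+1}=a_i(W_i+\Theta_i)-(a_i-1)R_i\le W_{i+1}-R_i\le(1-\Delta^{-4})W_{i+1}.$$
So the drift is at least $\Delta^{-4}W_i$ whenever $l<i$.

Next let $\varepsilon=1/(4\Delta^5)$ and lower the potential of each $[i,i]$ to $(1-\varepsilon)W_i$. For $l<i$ this reduces our bound on the drift by at most $2\Delta\varepsilon W_i$. For $l=i$ the drift is now at least
$$\big(1+a_ib-(1-\varepsilon)(a_i+b+1)\big)W_i ,$$
and $a_ib\ge a_i+b$. Thus the drift is at least $\varepsilon W_i$ in every state.

Finally, multiply the potential of $[l,i]$ by $z^i$, where $z=1-\varepsilon/(4\Delta^2)$, and call the result $\Psi$. All increments keep their signs. After division by $z^i$, the only term of our lower bound that becomes smaller is the forward step. It loses $(1-z)S_{i+1}\le\varepsilon W_i/2$. Hence the drift of $\Psi$ is at least $\varepsilon\Psi/4$.

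Let $\sigma$ be the time at which $i=r-1$, with $\sigma=\infty$ if this never happens. The process $e^{-\varepsilon t/4}\Psi$, stopped at $\sigma$, is a bounded submartingale. Therefore
$$E[e^{-\varepsilon\sigma/4}]\ge\frac{1-\varepsilon}{2z^{r-1}W_{r-1}}\ge \frac{z^{-r}}{W_r}.$$
As $W_r\le\Delta^{2r}$, the values $\sigma\le O(r)$ contribute at least $z^{-r}/(2W_r)$. So for some integer $t=O(r)$ we have $\Pr[t-1<\sigma\le t]\ge cz^{-r}/(rW_r)$. At time $\sigma$ the equation $C_r$ is violated. With probability at least $e^{-\Delta^2}$, no clock at its variables rings during the next unit of time. ∎

## 5 Beyond Trees

To cover random instances we allow a few short cycles. Let $G'$ be an induced subgraph of $G$. A vertex of $G'$ is *deficient* if it has a neighbor outside $G'$.

**Definition 1.** $G'$ is *$g$-admissible* if:

- the ball of radius $g$ in $G$ around each vertex of $G'$ induces a tree;
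- all degrees in $G'$ are at least two, and deficient vertices are at distance more than $g$ from each other in $G'$;
- the non-deficient vertices induce a connected graph.

**Theorem 4.** *Under the assumptions of Section 3, there are $g,n_0$ and $c>0$, depending only on $\Delta$, such that the following holds. If $G'$ is $g$-admissible with $n'\ge n_0$ vertices, and $X$ violates $v$ equations of $G'$, then*
$$\Pr[T(\Phi,X)\le e^{cn'}]\le3e^{-cv}.$$

The constant $g$ will be chosen last. We may thus assume that the paths we follow from any given vertex lie deep inside a ball that is a tree.

### 5.1 A random walk that the violations can follow

An *arc* is an edge $(x,C)$ of $G'$ directed towards the equation. The non-backtracking walk goes from $(x,C)$ to $(y,C')$ by choosing $y\ne x$ adjacent to $C$, and then $C'\ne C$ adjacent to $y$, uniformly in $G'$. Its transition matrix is doubly stochastic.

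A *segment* $s$ is a path of $r$ such steps, from an arc $(x_{-1},C_0)$ to an arc $(x_{r-1},C_r)$. Let $\omega(s)$ be its probability given its first arc. A segment contains at most one deficient vertex, so $\omega(s)\le\min(1/2,\Delta/W_r)$.

Apply Lemma 2 to the universal cover of $G$. By (1), the evolutions of $1_{x_0}$ on $G$ and on the cover can be coupled up to time $O(r)$, with an error probability that tends to zero as $g\to\infty$. Now apply Lemma 1 and fix a large constant $r$. For each segment $s$ we obtain a positive integer $\tau(s)=O(1)$ such that
$$\Pr_X[C_r\text{ is violated at time }\tau(s)]\ge2\,\omega(s)\quad\text{for every }X\text{ violating }C_0. \tag{2}$$

Segments may take different times, so we add a counter. A *state* is a pair $(s,i)$ with $0\le i<\tau(s)$. It is *located* at the first equation of $s$, and it is *active* if that equation is violated. The distance between two states is the distance in $G$ between their locations.

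Define a Markov kernel $K$ on states as follows. It increases $i$ by one if possible. Otherwise it moves to $(s',0)$ with probability $\omega(s')$, where $s'$ ranges over the segments that start with the last arc of $s$. This kernel has three properties.

**(K1)** A $K$-path of length $h$ is determined by its endpoints. The positive entries of $K^h$ lie between $c^h$ and $O(e^{-ch})$.

**(K2)** The location moves a distance $O(h)$ in $h$ steps. Two paths from the same state that differ by step $i$ are at distance at least $ch-O(1)$ at step $i+h$.

**(K3)** $K$ has a stationary measure $\pi$ whose values are positive integers of size $O(1)$. The undirected transition graph of $K$ is connected.

The first two hold because a $K$-path of length $h$ traces a non-backtracking path in a tree, made of at least $ch-1$ segments.

For (K3), take $\pi(s,i)$ to be a constant multiple of $\omega(s)$. It is stationary because the walk on arcs is doubly stochastic. The segments starting at a given arc have a common predecessor, so each arc determines a component of the transition graph. Two arcs at an equation of degree at least three have a common successor, hence a common $r$-step successor. Likewise, two arcs at a variable of degree at least three have a common $r$-step predecessor. So all arcs at a non-deficient vertex determine the same component. Admissibility now gives connectivity.

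**Lemma 3.** *There are constants $h_0\ge2$ and $T_0\ge 1$ with the following property. If the state $v$ is active in $X$ and $h\in\{h_0,h_0+1\}$, then for every state $w$,*
$$\Pr_X[w\text{ is active at time }T_0]\ge4K^h(v,w).$$

*Proof.* Put $T_0=h_0+1+\max\tau$. Let the $K$-path from $v$ to $w$ use the segments $s_0,\dots,s_J$, so that $K^h(v,w)=\omega(s_1)\cdots\omega(s_J)$. Apply (2) successively to $s_0,\dots,s_{J-1}$. This takes a time between $T_0-O(1)$ and $T_0$. With constant probability the last equation then stays violated until $T_0$. The probability in question is therefore at least $c2^JK^h(v,w)$. Since $J\ge ch_0-1$, a large $h_0$ suffices. ∎

### 5.2 Selecting violations

**Definition 2.** Let $h\ge h_0$ be congruent to $0$ or $1$ modulo $h_0$. An *$(h,B,\gamma)$-move* takes an assignment and an active state $v$, and runs the dynamics for time $\lfloor h/h_0\rfloor T_0$. Using private randomness, it then outputs a set $Y$ of at most $B$ active states such that
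$$\Pr[w\in Y]=\gamma K^h(v,w)\quad\text{for all }w.$$

A lower bound in place of equality suffices, since we may discard output states at random. So Lemma 3 gives *basic moves* of types $(h_0,O(1),4)$ and $(h_0+1,O(1),4)$.

Moves can be composed. Suppose $h_0$ divides $h'$, and apply an $(h',B',\gamma')$-move to every output of an $(h,B,\gamma)$-move. By (K1), the result is an $(h+h',BB',\gamma\gamma')$-move. No independence between the outputs is needed for this.

**Lemma 4.** *There is a constant $\beta$ such that every $(h,B,\gamma)$-move with $\gamma\ge2^{-h}$ yields an $(h,B,\gamma/2)$-move that is local in the following sense. Its output lies within distance $\beta h$ of $v$, and depends only on the initial assignment, its private randomness, and the clocks within that distance.*

*Proof.* Let $S$ be the set of variables in the equations at which the possible outputs are located. It lies within distance $O(h)$ of $v$. Draw $Y$ from its conditional law given the final values on $S$.

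Consider the event that no chain of length $\ell$ ends in $S$ during the move. This event depends only on the clocks within distance $2\ell$ of $S$. When it holds, those clocks and the initial assignment determine the final values on $S$. Output $Y$ on this event, and $\emptyset$ otherwise.

Take $\ell$ to be a large multiple of $h$. By (1) and (K1), the event fails with probability at most half of the smallest positive value of $\gamma K^h(v,\cdot)$. ∎

Local moves from states more than $2\beta h$ apart are independent given the initial assignment.

**Lemma 5.** *For every $j\ge1$ there is an $(h_0j,1,c/j)$-move, provided $g$ is large in terms of $j$.*

*Proof.* Run $j$ generations of a local $(h_0,O(1),1)$-move, applying it to every current member. Let $Y$ be the last generation, so that $\Pr[w\in Y]=K^{h_0j}(v,w)$.

Fix $w$ and its unique lineage. By (K2), a lineage that first differs from it in generation $i$ is more than $2\beta h_0$ away from it from generation $i+O(1)$ on. There are $O(1)$ possibilities for that lineage up to this generation. Afterwards the two lineages are continued by conditionally independent moves, and the probabilities of all continuations of the second lineage sum to one. Summing over $i$ gives
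$$E\big[|Y|\,\mathbf 1_{w\in Y}\big]\le O(j)\Pr[w\in Y].$$
Output a uniformly random element of $Y$, if there is one. By Jensen's inequality, $w$ is output with probability at least $(c/j)\Pr[w\in Y]$. ∎

## 6 Survival of Saturating Branching Processes

This section is independent of the previous ones. Let $Q$ be a doubly stochastic matrix on a set $V$ of $N$ *sites*, whose entries are multiples of $1/D$. Join $v$ and $w$ if $Q(v,w)+Q(w,v)>0$, and assume that the resulting graph is connected. Its degrees are at most $2D$. Write $B(\cdot,\cdot)$ for its balls. For an integer $m$, put
$$P=\tfrac12(Q^m+Q^{m+1}),\qquad \kappa=\max_{v,w}Q^m(v,w).$$
Then $\kappa\ge D^{-m}$, and all entries of $Q^i$ with $i\ge m$ are at most $\kappa$.

Let $Z_t:V\to\mathbb Z_{\ge0}$ be a process adapted to a filtration $(\mathcal F_t)$, with $Z_0$ deterministic. Define
$$u_t=\min(1,PZ_t),\qquad |u_t|=\sum_vu_t(v),\qquad \zeta=\min\{t:u_t\equiv0\}.$$

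**Theorem 5.** *Suppose that $m\ge m_0(D)$ and $m^5\kappa\le1$. Suppose also that for all $t\ge1$ and all $\mathcal F_{t-1}$-measurable $f:V\to[0,m^5\kappa]$,*
$$E\big[e^{-\langle f,Z_t\rangle}\mid\mathcal F_{t-1}\big]\le e^{-8\langle f,u_{t-1}\rangle}. \tag{3}$$
*Then there are $c_1>0$ and $N_0$, depending only on $D$ and $m$, such that for $N\ge N_0$,*
$$\Pr[\zeta\le e^{c_1N}]\le2e^{-c_1|u_0|}.$$

Growth occurs only where $u_t<1$, while small losses occur throughout the saturated region. Without expansion the losses may outweigh the growth, so the total mass is not a suitable potential. The proof has three steps.

- We attach a supermartingale to every predictable choice of observed sites.
- On extinction, we find a choice that ignores the temporary losses and makes its supermartingale large.
- We show that this choice becomes predictable once a short code is given, and we sum over codes.

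Constants in $O(\cdot)$ depend only on $D$ in this section. We may assume that $u_0\not\equiv0$ and that $Z_t=0$ for $t>\zeta$. Set $u_t=0$ for $t<0$. Put $s_t=Pu_{t-1}$, $M=m^2$ and $r_0=2m+2$. All values of $s_t$ are multiples of $\sigma=(2D^{m+1})^{-2}$. A set of sites is *separated* if its pairwise distances exceed $r_0$.

### 6.1 A family of supermartingales

Let $q=\lceil1/(m^2\kappa)\rceil$ and $\mu=M/q$, so that $\mu\ge m^4\kappa/2$. We can partition $V$ into $q$ classes such that every class $I$ satisfies
$$\sum_{v\in I}P(v,w)\le m^3\kappa\quad\text{for all }w. \tag{4}$$
Indeed, assign the classes independently and uniformly. By Chernoff's bound, a given inequality fails with probability at most $e^{2m^2-m^3}$. It shares random choices with $e^{O(m)}$ others, so the Lovász Local Lemma applies.

An *accident* at time $t\ge1$ is a site $v$ with $s_t(v)\ge1/2$ and $u_t(v)<1$. Put
$$\xi_t=s_t(1-u_t)-\tfrac34(1-s_t)u_t .$$
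Given sets $U_t\subseteq V$, let $b_t$ be the largest size of a separated set of accidents in $U_t$. Let $a_t$ be the number of $v\in U_t$ with $s_t(v)\ge1/2$.

**Lemma 6.** *If each $U_t$ is $\mathcal F_{t-1}$-measurable, then the following process is a supermartingale:*
$$\Xi_T(U)=\exp\sum_{t=1}^T\Big(\frac\mu2\sum_{v\in U_t}\xi_t(v)+\frac M2b_t-e^{-M}a_t\Big).$$

*Proof.* Condition on $\mathcal F_{t-1}$ and drop the index $t$. Write $\xi=s-yu$, where $y=s+\frac34(1-s)\in[\frac34,1]$. Fix a class $I$. Sites with $s=0$ have $\xi\le0$, so we may omit them. At the other sites use
$$e^{-Myu}\le e^{-My\,PZ}+e^{-My}.$$
Expand the product and apply (3) to each term, as (4) permits. This gives
$$E\exp\Big(M\sum_{I\cap U}\xi\Big)\le\prod_{v\in I\cap U,\ s(v)>0}\Big(e^{-5Ms(v)}+e^{-\frac34M(1-s(v))}\Big).$$
For large $m$, a factor with $\sigma\le s<1/2$ is at most $1-\sigma/2+e^{-3M/8}\le1$. A factor with $s\ge1/2$ is at most $1+e^{-M}$. Hölder's inequality over the $q$ classes yields
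$$E\exp\Big(\mu\sum_U\xi\Big)\le\exp(e^{-M}a).$$

Now let $F$ be a separated set on which $s\ge1/2$. The rows of $P$ indexed by $F$ have disjoint supports, so (3) applies to $f=2M\sum_{v\in F}P(v,\cdot)$. By Markov's inequality, all sites of $F$ are accidents with probability at most $e^{2M|F|-8M|F|}$. Summing over $F\subseteq U$ gives
$$Ee^{Mb}\le(1+e^{-5M})^a\le\exp(e^{-M}a).$$
The Cauchy–Schwarz inequality combines the two bounds. ∎

### 6.2 The sites responsible for extinction

Fix a trajectory with $\zeta<\infty$. Give $V\times\mathbb Z$ the Cartesian product graph structure. A *hole* is a point $(v,t)$ with $u_t(v)<1$. Let $A^*$ be the union of the sets $B(v,r_0)\times\{t\}$ over all holes $(v,t)$. Let $A$ be the union of the infinite components of $A^*$, and let $A_t$ be its slice at time $t$. Thus $A_t=V$ for $t<0$ and for $t\ge\zeta$.

A hole is *essential* if it lies in $A$. The set $A_t$ is the $r_0$-neighborhood of the essential holes at time $t$. Let $\tilde u$ equal $u$ on $A$ and $1$ elsewhere, and put $\tilde s_t=P\tilde u_{t-1}$.

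For $t\ge0$, let $F_t$ be a maximal separated set among the essential holes at time $t$ that lie outside $A_{t-1}$. Define
$$U_t=A_{t-1}\cup B(F_t,r_0). \tag{5}$$
These sets have the following properties.

**(a)** The essential holes at time $t$ are exactly the holes in $U_t$.

**(b)** On $U_t$ we have $\tilde u_t=u_t$ and $\tilde s_t=s_t$.

**(c)** Outside $U_t$ we have $\tilde u_t=\tilde s_t=1$.

**(d)** $F_0=\emptyset$, and $|F_t|\le b_t$ for $t\ge1$.

To verify them, note that maximality of $F_t$ puts every essential hole in $U_t$. If $v\in U_t$, then one of the adjacent points $(v,t-1)$ and $(v,t)$ is in $A$. So any hole within distance $r_0$ of $v$ at either of these times is essential. This proves (a) and (b). Property (c) follows from (a) and $A_{t-1}\subseteq U_t$. If $v\in F_t$, then $(v,t-1)$ is outside $A$ but adjacent to it, hence outside $A^*$. Thus $s_t(v)=1$ and $v$ is an accident, which proves (d).

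Define the *energy* of a point by
$$\epsilon_t=\tilde s_t(1-\tilde u_t)+(1-\tilde s_t)\tilde u_t .$$
Let $\mathcal E=\sum_{t\in\mathbb Z}\sum_v\epsilon_t(v)$ and $b=\sum_{t\ge1}b_t$. Note that $\epsilon_0=u_0$, and that $\epsilon_t=0$ for $t\notin[0,\zeta]$.

On $U_t$ we have $\xi_t=\frac78(\tilde s_t-\tilde u_t)+\frac18\epsilon_t$, and the right side vanishes outside $U_t$. As $P$ is doubly stochastic, the first term telescopes:
$$\sum_{t\ge1}\sum_{v\in U_t}\xi_t(v)=\tfrac78|u_0|+\tfrac18(\mathcal E-|u_0|)=\tfrac34|u_0|+\tfrac18\mathcal E. \tag{6}$$

The energy controls the variation of $\varphi_t=Q^m\tilde u_t$. Let $\mathcal E_t(v)$ be the sum of $\epsilon_t$ over $B(v,2m)$.

**Lemma 7.** *For all $t,v,w$ and every path $\gamma$ from $v$ to $w$,*
$$|\varphi_{t-1}(v)-\varphi_{t-1}(w)|\le8D\sum_{y\in\gamma}\epsilon_t(y), \tag{7}$$
$$|\varphi_{t+1}(v)-\varphi_t(v)|\le2\kappa\,\mathcal E_{t+1}(v)+(4m+4)\kappa\,\mathcal E_t(v). \tag{8}$$

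*Proof.* For $x,y\in[0,1]$ we have $|x-y|\le x(1-y)+(1-x)y$. Hence
$$\sum_wP(v,w)|\tilde u_{t-1}(w)-\tilde u_t(v)|\le\epsilon_t(v).$$
Using the two halves of $P$ separately, we get
$$|\varphi_{t-1}(v)-\tilde u_t(v)|\le2\epsilon_t(v),\qquad \sum_wQ(v,w)|\varphi_{t-1}(w)-\varphi_{t-1}(v)|\le4\epsilon_t(v).$$
The second inequality gives (7).

Let $\psi_t=Q^m\varphi_t$. The first inequality gives $|\varphi_t-\psi_{t-1}|\le2\kappa\mathcal E_t$. Moreover,
$$\psi_t-\psi_{t-1}=Q^{2m}(\tilde u_t-\varphi_{t-1})+\sum_{i=m}^{2m-1}Q^i(Q\varphi_{t-1}-\varphi_{t-1}),$$
so $|\psi_t-\psi_{t-1}|\le(4m+2)\kappa\mathcal E_t$. The triangle inequality gives (8). ∎

**Lemma 8.** *For the sets (5) and every $T\ge\zeta$,*
$$\log\Xi_T(U)\ge\tfrac38\mu|u_0|+\tfrac1{32}\mu\mathcal E+\tfrac14Mb .$$

*Proof.* We must bound $\sum a_t$. Suppose that $v\in A_{t-1}$ and $s_t(v)\ge1/2$. There is an essential hole $(w,t-1)$ with $w\in B(v,r_0)$. Choose $y$ with $P(y,w)>0$, so that $\tilde s_t(y)\le1-\sigma$.

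If $\tilde s_t(y)\ge1/4$, then $\epsilon_t(y)\ge\sigma$. Otherwise $\varphi_{t-1}$ is below $1/4$ somewhere in $B(y,1)$ and at least $1/2$ somewhere in $B(v,1)$, and we apply (7). In both cases the energy in $B(v,5m)$ at time $t$ is at least $\sigma$.

Together with (d), this gives $\sum a_t\le e^{O(m)}(\mathcal E+b)$. For large $m$ it follows that $e^{-M}\sum a_t\le\mu\mathcal E/32+b$. Now use (6). ∎

### 6.3 Contours

Let $\Omega$ be the set of points outside $A$ that have a neighbor in $A$. It is finite. Put
$$\theta=\frac1{40m\kappa},\qquad H=\lceil16D\theta\rceil .$$
Then $\mu\theta\ge m^3/80$ and $2\le H\le e^{O(m)}$.

**Lemma 9.** *For every $(v,t)\in\Omega$, at least one of the following holds.*

- *For some $t'\ge 1$ with $|t'-t|\le1$, there is an accident in $U_{t'}\cap B(v,r_0+1)$.*
- *The box $B(v,5m)\times[t-H,t+H]$ has energy at least $\theta$.*

*Proof.* The point $(v,t)$ is outside $A^*$, so $\varphi_t(v)=1$. Its neighbor in $A$ provides an essential hole $(w,t')$ with $w\in B(v,r_0+1)$ and $|t'-t|\le1$. If this hole is not an accident, then $\tilde s_{t'}(w)<1/2$. In that case $\varphi_{t'-1}(w')<1/2$ for some $w'\in B(w,1)$.

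Suppose that the box has energy less than $\theta$. By (8), each of $\varphi(v)$ and $\varphi(w')$ varies by less than $5m\kappa\theta=1/8$ during $[t-H,t+H]$. So they differ by at least $1/4$ throughout. By (7), the box has energy at least $2H/(32D)\ge\theta$, a contradiction. ∎

Define the coarse distance
$$d_*\big((v,t),(w,t')\big)=\max\Big(\frac{\operatorname{dist}(v,w)}{11m},\frac{|t-t'|}{3H}\Big).$$
Let $\Lambda=e^{O(m)}$, with $\Lambda\ge 8$, bound the number of points in a $d_*$-ball of radius $3$.

A *contour* is a component of $\Omega$ when points at coarse distance at most $1$ are joined. In each contour choose a *net*, that is, a maximal subset with pairwise coarse distances greater than $1$. A *flag* is a point $(v,t)$ with $v\in F_{t+1}$. Every flag lies in $\Omega$.

The *record* of a contour consists of its net and its flags, with the flags marked. A record is connected by steps of coarse length at most $3$. A point of $\Omega$ is within coarse distance $1$ of a record if and only if it belongs to that contour.

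Apply Lemma 9 to all net points. Their boxes are disjoint, and the accidents obtained at any one time are distinct and separated. Hence, using (d), the total size $\ell$ of all records satisfies
$$\ell\le\mathcal E/\theta+2b. \tag{9}$$

A *floor point* is a point $(v,t)$ with $v\in A_{t-1}\setminus A_t$. A contour is *spanning* if it meets $\{v\}\times\mathbb Z$ for every $v$. The next proof uses the parity method of Timár [17].

**Lemma 10.** *If a non-spanning contour contains a flag $(v,t)$, then it contains a floor point $(v,t')$ with $t'\le t$.*

*Proof.* Let $\Gamma$ be the set of edges between the contour and $A$. Consider a square $\{w,w'\}\times\{i,i+1\}$ with $w,w'$ adjacent. It contains an even number of edges leaving $A$, and their outer endpoints lie in a single contour. So it contains an even number of edges of $\Gamma$.

Since $V$ is connected, the number of edges of $\Gamma$ on the line $\{w\}\times\mathbb Z$ has the same parity for all $w$. As the contour is not spanning, this parity is even.

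Let $J$ be the set of points that have an odd number of edges of $\Gamma$ below them on their line. Then $J$ is finite. By the property of squares, its edge boundary is exactly $\Gamma$. The components of $A$ are infinite and contain no edge of $\Gamma$, so $A\cap J=\emptyset$.

The edge from $(v,t)$ to $(v,t+1)$ is in $\Gamma$, and its upper endpoint is in $A$. The lowest edge of $\Gamma$ on this line has its upper endpoint in $J$. That endpoint is the required floor point. ∎

### 6.4 Completing the proof of Theorem 5

Let $T=\lfloor e^{N/\Lambda}\rfloor$. For each point $o$, fix a list of the possible records of size $i$ that come within coarse distance $1$ of $o$. Traversing a spanning tree of the record shows that this list has at most $\Lambda^{3i}$ entries. We use two kinds of *symbols* of size $i$.

- A *relative* symbol is a number between $1$ and $\Lambda^{3i}$.
- An *absolute* symbol, allowed only for $i\ge N/\Lambda$, is such a number together with a point $o\in V\times[0,T)$. For large $N$ there are at most $\Lambda^{4i}$ of these.

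A *code* is a finite sequence of symbols. Give a code of total size $\ell$ the weight $\Lambda^{-5\ell}$. The symbols have total weight at most $1/2$, so the codes have total weight at most $2$.

Each code defines sets $U_t$ on every trajectory. First read the records named by its absolute symbols, and put $A_{-1}=V$. Then, for $t=0,1,\dots$, proceed as follows.

1. Let $F_t$ be the set of sites flagged at time $t-1$ in the records read so far. Define $U_t$ by (5).
2. Observe $u_t$, and let $A_t$ be the $r_0$-neighborhood of the holes in $U_t$.
3. Go through the floor points at time $t$ in a fixed order. When a floor point $o$ is at coarse distance more than $1$ from all records read so far, use the next relative symbol to read a record from the list of $o$. If the symbol is missing or invalid, read nothing.

The set $U_t$ is $\mathcal F_{t-1}$-measurable. By Lemma 6, the weighted sum of $\Xi_T(U)$ over all codes has expectation at most $2$.

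Suppose that $\zeta\le T$. Encode the records of the spanning contours by absolute symbols; each of them has size at least $N/\Lambda$. Encode the other records by relative symbols, in the order in which step 3 requests them. By (a), Lemma 10 and induction on $t$, this code reproduces the sets of Section 6.2.

For large $m$, (9) gives $5\ell\log\Lambda\le\mu\mathcal E/32+Mb/4$. This is because $\log\Lambda=O(m)$, while $\mu\theta\ge m^3/80$ and $M=m^2$. By Lemma 8, this one code contributes at least $\exp(\frac38\mu|u_0|)$ to the weighted sum. Markov's inequality gives
$$\Pr[\zeta\le T]\le2\exp\big(-\tfrac38\mu|u_0|\big).$$
Since $\mu\ge D^{-m}$, the theorem follows. ∎

## 7 Proof of Theorems 4 and 1

We construct a process satisfying (3) from the moves of Section 5. It follows a sparse set of violated equations and ignores all others.

### 7.1 The embedded process

We use three large integers, chosen in the order $L_0,L,j$. The constants in (K1), (K2) and Lemmas 4 and 5 do not depend on them. Put
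$$R=\beta h_0j,\qquad \rho=4L_0R .$$
Two local moves are needed.

- The *walking move* is a local $(h_0j,1,p)$-move with $p=c/j$, given by Lemmas 4 and 5. Its radius is $R$.
- The *splitting move* consists of $j_1$ basic moves followed by an $(h_0L_0j,1,c/(L_0j))$-move, all made local by Lemma 4. We choose $j_1=O_{L_0,L}(\log j)$ so that it has $\gamma=32p^{-L}$. A fair coin decides whether its first basic move has length $h_0$ or $h_0+1$.

The splitting move has at most $B$ outputs, where $B$ is polynomial in $j$. For large $j$ its radius is at most $\rho/2$. Put
$$m=h_0(j_1+L_0j+Lj),\qquad K_*=\tfrac12(K^m+K^{m+1}).$$

Let $V$ contain $\pi(v)$ copies $\hat v$ of each state $v$, and set $Q(\hat w,\hat v)=K(v,w)/\pi(w)$. By (K3), this matrix satisfies the assumptions of Section 6, with $D=O(1)$ and $N=\Theta(n')$. By (K1), $\kappa=O(e^{-cLj})$.

A *colony* is a set of active states at pairwise distances greater than $\rho$. Let $\nu=O(\Delta^\rho)$ be a common multiple of the values of $\pi$, with $\nu/\Delta^\rho$ a sufficiently large constant. For a colony $\mathcal C_t$ define $Z_t(\hat v)=\nu\mathbf 1_{v\in\mathcal C_t}/\pi(v)$. Then $u_t=\min(1,PZ_t)$ takes the same value at all copies of a state $w$, namely
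$$u_t(w)=\min\Big(1,\ \frac{\nu}{\pi(w)}\sum_{v\in\mathcal C_t}K_*(v,w)\Big).$$

One *round* produces $\mathcal C_{t+1}$ from $\mathcal C_t$. We first describe a system of walkers, and then couple it with the dynamics.

1. Apply the splitting move to each $v\in\mathcal C_t$. Its outputs are the *walkers* of the *family* of $v$.
2. In each of $L$ *stages*, every walker independently survives with probability $p$ and moves according to $K^{h_0j}$.
3. A walker that ends at $w$ is independently *retained* with probability $\pi(w)u_t(w)\big/\big(\nu\sum_{v\in\mathcal C_t}K_*(v,w)\big)$.

Given the past, the families are independent, because the splitting move is local. Moreover,
$$E[\text{number of retained walkers at }w]=32\,\pi(w)u_t(w)/\nu . \tag{10}$$

Walkers from different families *conflict* if they are within distance $2R$ at the start of some stage, or if both are retained and end within distance $\rho$. Order the families. A walker is *displaced* if it conflicts with a walker of a later family. Let $\mathcal C_{t+1}$ be the set of final states of the retained walkers that are not displaced.

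**Lemma 11.** *The parameters can be chosen so that $m\ge m_0(D)$ and the following hold.*

*(i) Walkers of the same family are more than $2R$ apart at the start of every stage, and more than $\rho$ apart at the end.*

*(ii) For any fixed walker trajectory, the expected number of walkers that conflict with it is at most $1/16$.*

*(iii) $2\nu B_1m^5\kappa\le1$, where $B_1=B(L+1)\Delta^{\rho+1}$.*

*Proof.* Two walkers of one family differ by the end of the basic moves. By (K2), they are at distance at least $cL_0j-O(1)$ at the start of each stage, and at least $cLj-O(1)$ at the end. This gives (i) when $L_0$ is large and $L$ is large in terms of $L_0$.

At the start of the first stage, only one family can occupy a given state $w$. By (K1), the expected number of walkers there is at most $O(p^{-L}e^{-cL_0j})\pi(w)$. Stationarity of $\pi$ preserves this bound in later stages. So the expected number of conflicts at the starts of stages is
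$$O\big(L\,\Delta^{2R}\,p^{-L}e^{-cL_0j}\big).$$
Choose $L_0$ so that $\Delta^{2R}e^{-cL_0j}\le e^{-j}$. The bound then tends to zero as $j\to\infty$, for any fixed $L$. By (10), the expected number of conflicts at the end is $O(\Delta^\rho/\nu)\le1/32$. This proves (ii).

Finally, choose $L$ so that $\kappa=O(\Delta^{-3\rho})$. Then (iii) holds for large $j$, since $B$ and $m$ are polynomial in $j$. ∎

We fix the parameters accordingly, and then choose $g$ large enough for all the paths used.

To couple the walkers with the dynamics, consider at the start of each stage those that have not yet been displaced. They are pairwise more than $2R$ apart, and by induction they are active. Move them by walking moves, and move all other walkers using independent auxiliary randomness. By locality, this produces exactly the law in step 2. Hence $\mathcal C_{t+1}$ is a colony for the actual assignment at the end of the round. Let $\mathcal F_t$ be the history of the first $t$ rounds.

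**Lemma 12.** *The process $Z_t$ satisfies (3).*

*Proof.* Condition on $\mathcal F_t$ and fix $f:V\to[0,m^5\kappa]$. Give a retained walker at $w$ the weight $\nu\bar f(w)$, where $\bar f(w)$ is the average of $f$ over the copies of $w$.

Reveal the families in order. Let $\alpha_i$ be the weight of the retained walkers of family $i$. Let $\delta_i$ be the weight of the earlier retained walkers that are displaced by family $i$ and by no family before it. Put $\alpha=\sum\alpha_i$ and $\delta=\sum\delta_i$. Then
$$\langle f,Z_{t+1}\rangle=\alpha-\delta,\qquad E\alpha=32\langle f,u_t\rangle,$$
where the second identity follows from (10).

The earlier retained walkers that are not yet displaced occupy distinct locations at the start of each stage and at the end. So one family displaces at most $B_1$ of them. By Lemma 11(iii), $2\delta_i\le1$ and $\alpha_i\le1$. By Lemma 11(ii) and the independence of the families,
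$$\sum_iE[\delta_i\mid\text{families before }i]\le\alpha/16 .$$
Since $e^x\le1+2x$ on $[0,1]$, successive conditioning gives $Ee^{2\delta-\alpha/4}\le1$. By the Cauchy–Schwarz inequality,
$$Ee^{\delta-\alpha}\le\big(Ee^{-7\alpha/4}\big)^{1/2}\le\big(Ee^{-\alpha}\big)^{1/2}\le e^{-E\alpha/4}=e^{-8\langle f,u_t\rangle}.$$
The last inequality uses the independence of the $\alpha_i$ and $e^{-x}\le1-x/2$ on $[0,1]$. ∎

### 7.2 Completing the proofs

*Proof of Theorem 4.* All parameters now depend only on $\Delta$. Let $\mathcal C_0$ be a maximal colony for $X$, so that $|\mathcal C_0|\ge cv$. The function $PZ_0$ is at most $\nu$ and has sum $\nu|\mathcal C_0|$. Hence $|u_0|\ge|\mathcal C_0|$.

By Theorem 5, the colony is nonempty after $t_*=\lfloor e^{c_1N}\rfloor$ rounds, except with probability $2e^{-cv}$. In that case no solution has been found by continuous time $t_*$.

Until a solution is found, flips occur at rate at least one. So the expected time taken by the first $\min(T(\Phi,X),\lfloor e^{cn'}\rfloor)$ flips is at most $e^{cn'}$. By Markov's inequality,
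$$\Pr[T(\Phi,X)\le e^{cn'}]\le2e^{-cv}+e^{cn'}/t_* .$$
As $v\le n'$ and $N=\Theta(n')$, this is at most $3e^{-cv}$ for small $c$. ∎

*Proof of Theorem 1.* If the girth is large enough, then $G$ itself is admissible. This gives (i).

For (ii), choose $cn$ equations with pairwise disjoint variables. A random assignment violates them independently with probability $1/2$. Apply Chernoff's bound and (i), and decrease $c$.

For (iii), choose a constant $v_0$ such that the bound in (i) is at most $1/2$ for $v\ge v_0$. Suppose that $X$ violates fewer than $v_0$ equations, but at least one. For large $n$, some vertex is far from all violated equations. Let $C_0,x_0,C_1,\dots,x_{v_0}$ be the beginning of a shortest path from the violated equations to that vertex.

With probability bounded below by a constant, WalkSAT first flips $x_0,\dots,x_{v_0}$ in this order. Each $x_i$ with $i\ge1$ lies in an equation that was initially satisfied and contains no other flipped variable. So at least $v_0$ equations are now violated, and (i) applies. Decreasing $c$ gives the lower bounds in (iii).

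For the upper bound, every violated equation contains a variable equal to $1$. Any $n$ consecutive steps therefore reach a solution with probability at least $k^{-n}$. ∎

## 8 Conclusions

On connected satisfiable regular instances of large girth, the two degrees alone decide whether WalkSAT is polynomial or exponential. Degree three suffices for errors to multiply along every path of a tree, and connectivity turns this local growth into exponential survival.

We have not optimized the constants. The required girth is large and depends on $\Delta$, and the exponent $c$ is small. We do not know whether a girth bound independent of $\Delta$ suffices. We also do not know whether it is enough that any two equations share at most one variable. Finally, our results do not classify instances in which variables of degree at most two are mixed with variables of higher degree.

## Appendix: Proof of Corollary 3

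Take $g$ from Theorem 4 with $\Delta=\max(k,d)$, and call a cycle *short* if its length is at most $2g+1$. With probability $1-o(1)$, the graph $G$ has the following properties.

1. Every set $S$ containing at most half of the vertices has at least $c|S|$ outgoing edges.
2. There are at most $\log\log n$ short cycles.
3. No connected subgraph with at most $\sqrt{\log n}$ vertices has more edges than vertices.

Brito, Dumitriu and Harris [5] prove that, with probability $1-o(1)$, the second adjacency eigenvalue is at most $\sqrt{k-1}+\sqrt{d-1}+o(1)$. This is smaller than $\sqrt{kd}$, so Cheeger's inequality gives the first property.

The other two are first moment bounds in the configuration model, which is simple with probability bounded away from zero. The expected number of short cycles is $O(1)$. The expected number of connected subgraphs with $i\le\sqrt{\log n}$ vertices and $i+1$ edges is at most $e^{O(i)}/n$.

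Let $Y$ and $Y^+$ be the sets of vertices within distance $g$ and $g+1$, respectively, of a short cycle. Both have size $O(\log\log n)$, and each of their components contains a cycle. We claim that $G'=G-Y$ is $g$-admissible.

Balls of radius $g$ around vertices of $G'$ contain no short cycle, so they are trees. A vertex of $G'$ with two neighbors in $Y$, together with the adjacent components of $Y$, would violate property 3. So would a path of length at most $g$ in $G'$ between two deficient vertices.

The non-deficient vertices form $G-Y^+$. If this graph were disconnected, property 1 would give it a component $S$ of size $O(\log\log n)$. At least $3|S|/2$ edges are incident with $S$. Together with the adjacent components of $Y^+$, this again violates property 3.

Thus $G'$ is admissible and contains all but $o(n)$ vertices. Theorem 4 and the argument for Theorem 1(ii) complete the proof. ∎

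## References

[1] D. Aldous, J. Fill. *Reversible Markov Chains and Random Walks on Graphs.* Unfinished monograph, 2002.

[2] M. Alekhnovich, E. Ben-Sasson. Linear upper bounds for random walk on small density random 3-CNFs. *SIAM J. Comput.* 36 (2007).

[3] M. Birkner, A. Callegaro, J. Černý, N. Gantert, P. Oswald. Survival and complete convergence for a branching annihilating random walk. arXiv:2304.09127.

[4] M. Bramson, W.-D. Ding, R. Durrett. Annihilating branching processes. *Stochastic Process. Appl.* 37 (1991).

[5] G. Brito, I. Dumitriu, K. D. Harris. Spectral gap in random bipartite biregular graphs and applications. *Combin. Probab. Comput.* 31 (2022).

[6] A. Coja-Oghlan, A. Haqshenas, S. Hetterich. Walksat stalls well below the satisfiability threshold. arXiv:1608.00346.

[7] M. Gao, K. He, T. Jiang. Tight variable-occurrence bounds and exponential separations for Moser–Tardos and WalkSAT on 3-CNF. arXiv:2611.09335.

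[8] D. Griffeath. *Additive and Cancellative Interacting Particle Systems.* Lecture Notes in Mathematics 724, Springer, 1979.

[9] M. Guidetti, A. P. Young. Complexity of several constraint satisfaction problems using the heuristic, classical, algorithm, WalkSAT. arXiv:1102.5152.

[10] G. Istrate, C. Bonchiş, M. Marin. Interactive particle systems on hypergraphs, drift analysis and the WalkSAT algorithm. arXiv:1909.12353.

[11] P. Kaski. Barriers and local minima in energy landscapes of stochastic local search. arXiv:cs/0611103.

[12] S. Lalley, W. Su. Contact processes on random regular graphs. arXiv:1502.07421.

[13] T. Mountford, J.-C. Mourrat, D. Valesin, Q. Yao. Exponential extinction time of the contact process on finite graphs. arXiv:1203.2972.

[14] J.-C. Mourrat, D. Valesin. Phase transition of the contact process on random regular graphs. arXiv:1405.0865.

[15] C. H. Papadimitriou. On selecting a satisfying truth assignment. *Proc. 32nd FOCS*, 1991.

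[16] G. Semerjian, R. Monasson. Relaxation and metastability in the RandomWalkSAT search procedure. arXiv:cond-mat/0301272.

[17] Á. Timár. Boundary-connectivity via graph theory. *Proc. Amer. Math. Soc.* 141 (2013).
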